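\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newcounter{example}
\newenvironment{example}{\refstepcounter{example}\par\medskip
\textbf{Example~\theexample.} }{\hfill$\diamond$\par\medskip}

\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\BBD}{{\mathbb D}}
\newcommand{\SH}{{\mathcal H}}
\newcommand{\SQ}{{\mathcal Q}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Recursive Least Squares with Too Low a Model Order:\\
An Exact Condition for the Absence of Parameter Drift in SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

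\begin{abstract}
An input/output model identified online by recursive least squares (RLS) usually has lower order than the system that generates the data.
The neglected dynamics are commonly expected to make the coefficients drift unless the data are strongly exciting or the estimator is modified.
This work determines exactly when drift can occur for a strictly proper, single-input, single-output (SISO), linear time-invariant system whose order is at least the model order $n$, in the absence of persistent disturbances.
With constant forgetting or none, the estimates are bounded for every input if and only if no input/output relation of order less than $n$ matches the system at $2n$ points of a disk determined by the forgetting factor.
The condition holds for every small perturbation, with sufficiently fast exponential decay, of an irreducible system of order $n$.
Weak persistent excitation then makes the asymptotic error at most proportional to the perturbation, however ill conditioned the data are.
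If the nominal system is also minimum phase with unit delay, the least squares self-tuning regulator keeps the input and output bounded for every initial condition and bounded reference, without projection, dead zone, leakage, or excitation.
In contrast, with one surplus model order or with a second input, arbitrarily small perturbations can cause drift.
\end{abstract}

\section{Introduction}

Recursive least squares (RLS) is the standard estimator in indirect adaptive control \cite{AW,GS}.
For noise-free data from a system of known order, its estimates converge to the true coefficients from every initial guess exactly when the regressor is weakly persistently exciting \cite{BGB}.
Lai and Bernstein \cite{LB} treat a model order that is too high.
They introduce equivalence and reducibility of input/output models and show that, under suitable excitation, RLS selects the equivalent model with the smallest regularization cost.
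The surplus modes of minimum-norm models are studied in \cite{Lee}.
The case of a model order that is too low, which is the usual one in applications, is left open in \cite{LB}.

For stationary, persistently exciting data, the bias of a low-order model is well understood \cite{WL,SSG}.
An adaptive controller, however, produces data that need not be stationary, exciting, or even bounded.
Treating the neglected dynamics as a disturbance proportional to the signals then gives an error bound that grows with the condition number of the data.
Examples of instability and bursting in adaptive control \cite{Egardt,Rohrs,Anderson} led to estimators that are kept bounded by design, using leakage \cite{IS}, dead zones \cite{KA}, or projection onto a known set \cite{Praly,PLK,Ydstie,Miller}.
The recent robustness result \cite{Li} likewise uses a compact parameter set, while the analyses of the unmodified stochastic self-tuning regulator in \cite{GC,Liu} assume that the model class contains the system.
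This raises the question of whether neglected dynamics, by themselves, can make RLS drift at all.

The main contribution of this work is an exact answer for strictly proper SISO linear time-invariant systems of order at least $n$.
We strengthen the irreducibility of \cite{LB} to a condition called \textit{$n$-irreducibility}.
For constant forgetting and disturbances of finite weighted energy, RLS of order $n$ is bounded for every input if and only if the system is $n$-irreducible (Theorem \ref{th:iff}).
Sufficiency comes with a finite-time error bound that allows arbitrary disturbances, arbitrary feedback, and variable-rate forgetting.
In this bound, the neglected dynamics are not amplified by the condition number of the data (Theorem \ref{th:bound}).

The reason is that, for an $n$-irreducible system, poorly exciting data also hide the neglected dynamics.
The best equation error of order $n$ turns out to be controlled by the \textit{smallest} singular value of the regressor.
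The proof combines two classical tools, Weierstrass division and von Neumann's inequality.
It can be viewed as a dynamic counterpart of the fact that weighted least squares solutions lie in the convex hull of the solutions of square subsystems \cite{BT}.

These estimates imply global robustness of adaptive controllers built on unmodified RLS (Theorems \ref{th:str} and \ref{th:ce}).
Several of the modified estimators cited above also tolerate persistent disturbances and nonlinear perturbations, which our closed-loop results do not cover.
On the other hand, the estimator used here needs no prior bound on the coefficients or on the perturbation.

Section \ref{sec:model} describes the systems and models under consideration.
Section \ref{sec:irr} defines $n$-irreducibility and derives a division property.
Section \ref{sec:rls} proves the error bound and the characterization of drift, and Section \ref{sec:control} applies the results to adaptive control.

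\section{Input/Output Systems and Models}
\label{sec:model}

Fix $1\le\rho<\sigma$, and let $\BBD\triangleq\{z\in\mathbb C:|z|\le\rho\}$.
RLS without forgetting will correspond to $\rho=1$.
A sequence $x=(x_k)_{k\ge0}$ is identified with the formal series $\sum_kx_kz^k$, so that $z$ is the unit delay.
Let $\SH$ be the set of real power series with radius of convergence greater than $\rho$.
Let $\SH_\sigma\subset\SH$ consist of those that are holomorphic on $|z|<\sigma$ and continuous on $|z|\le\sigma$, and write $\|h\|_s\triangleq\max_{|z|\le s}|h(z)|$.
Zeros are counted with multiplicity, and a polynomial $q$ \textit{divides} $h\in\SH$ if $h/q\in\SH$.

\begin{defn}
A \textbf{system} is a pair $A,B\in\SH_\sigma$ with $A(0)=1$, $B(0)=0$, and no common zero in $\BBD$.
Its input $u$, output $y$, and disturbance $\delta$ are real sequences satisfying
\begin{equation}
\label{eq:plant}
Ay=Bu+\delta.
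\end{equation}
Its \textbf{order} is the least $N$ such that $B/A$ is a ratio of polynomials of degree at most $N$, and is infinite if there is no such $N$.
\end{defn}

Open-loop stability is not assumed.
The initial conditions are included in $\delta$.
In particular, a noise-free model with polynomials $A,B$ and arbitrary initial conditions gives a finitely supported $\delta$.
Proposition \ref{prop:xi} is the standard representation of all trajectories by one free scalar sequence.

\begin{prop}
\label{prop:xi}
There exist $X,Y\in\SH$ with $XA+YB=1$.
Moreover, \eqref{eq:plant} holds if and only if, for some sequence $\xi$,
\begin{equation}
\label{eq:xi}
u=A\xi-Y\delta,\qquad y=B\xi+X\delta.
\end{equation}
\end{prop}
\begin{proof}
Let $Y$ be a real polynomial interpolating $1/B$ at the zeros of $A$ in $\BBD$, and let $X=(1-YB)/A$.
Substitution shows that \eqref{eq:xi} implies \eqref{eq:plant}, and that \eqref{eq:plant} implies \eqref{eq:xi} with $\xi=Xu+Yy$.
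\end{proof}

Throughout, $n\ge1$ is the order of the identified model $y_k\approx\theta\phi_k$, where $\theta\in\BBR^{1\times2n}$ and
\begin{equation*}
\phi_k\triangleq[-y_{k-1}\ \cdots\ -y_{k-n}\ \ u_{k-1}\ \cdots\ u_{k-n}]^\rmT.
\end{equation*}
The values at negative times, which make up $\phi_0$, are arbitrary.
We identify $c=[\alpha_0\ \cdots\ \alpha_{n-1}\ \beta_0\ \cdots\ \beta_{n-1}]$ with the pair of polynomials $\alpha=\sum\alpha_iz^i$, $\beta=\sum\beta_iz^i$, and define
\begin{gather*}
A_c\triangleq1+z\alpha,\qquad B_c\triangleq z\beta,\qquad v_c\triangleq\beta A-\alpha B,\\
W_c\triangleq A_cB-B_cA=B-zv_c.
\end{gather*}
If $\phi_0=0$, then $c\phi=z(\beta u-\alpha y)$, and \eqref{eq:xi} gives
\begin{align}
c\phi&=zv_c\xi-z(\alpha X+\beta Y)\delta,\label{eq:cphi}\\
y-\theta\phi&=W_\theta\xi+(A_\theta X+B_\theta Y)\delta.\label{eq:res}
\end{align}
A nonzero $\phi_0$ changes only $\phi_0,\dots,\phi_{n-1}$, each by a vector of norm at most $\|\phi_0\|$.

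\section{Irreducibility on a Disk}
\label{sec:irr}

The relation $\alpha y=\beta u$ has order less than $n$, and it matches the system at $z$ if $v_c(z)=0$.
A system has order at least $n$ exactly when no nontrivial relation of this kind matches it everywhere.
Definition \ref{def:irr} asks for more.

\begin{defn}
\label{def:irr}
A system is \textbf{$n$-irreducible} if, for every nonzero $c\in\BBR^{1\times2n}$, the function $v_c$ has at most $2n-1$ zeros in $\BBD$.
\end{defn}

If $A$ and $B$ are coprime polynomials whose larger degree is $n$, then, for $c\ne0$, $v_c$ is a nonzero polynomial of degree at most $2n-1$.
Hence every system of order $n$ that is irreducible in the sense of \cite{LB} is $n$-irreducible.
Lemma \ref{lem:div} will show that all nearby systems, of any order, are $n$-irreducible as well.

Proposition \ref{prop:relax} gives a class for which no closeness to order $n$ is needed.
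Its proof is the classical orthogonality argument for multipoint Pad\'e approximants \cite{GL}.

\begin{prop}
\label{prop:relax}
Let $A=1$ and $B=\sum_{j=1}^Nb_jz/(1-a_jz)$, where $b_j>0$ and the $a_j\in(-1/\sigma,1/\sigma)$ are distinct.
Then $(A,B)$ is $n$-irreducible for every $n\le N$.
\end{prop}
\begin{proof}
Suppose that $v_c=\beta-\alpha B$ has at least $2n$ zeros in $\BBD$.
Since they are symmetric under conjugation and $2n$ is even, $v_c$ has a real monic divisor $q$ of degree $2n$ with zeros in $\BBD$.
Let $\alpha^*(a)\triangleq a^{n-1}\alpha(1/a)$ and $q^*(a)\triangleq a^{2n}q(1/a)$.
For $0\le i<n$, the integral of $z^iv_c/q$ over $|z|=\sigma$ is zero.
Evaluating it by the residues outside the circle gives
\begin{equation*}
\sum_{j=1}^Nb_ja_j^{n-1-i}\alpha^*(a_j)/q^*(a_j)=0.
\end{equation*}
Hence $\sum_jb_j\alpha^*(a_j)^2/q^*(a_j)=0$.
Since $q^*>0$ on $(-1/\rho,1/\rho)$, the polynomial $\alpha^*$ has $N\ge n$ zeros, so $\alpha=0$.
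Then $q$ divides $\beta$, so $\beta=0$.
\end{proof}

The analysis of RLS rests on two lemmas.
The first will be used to produce drift and the second to exclude it.

\begin{lem}
\label{lem:cross}
Let $c=(\alpha,\beta)$.
A polynomial with zeros in $\BBD$ that divides $v_c$ and $W_\theta$ also divides the polynomial $p\triangleq A_\theta\beta-B_\theta\alpha$, whose degree is at most $2n-1$.
\end{lem}
\begin{proof}
We have $pA=A_\theta v_c+\alpha W_\theta$ and $pB=B_\theta v_c+\beta W_\theta$, and $p=XpA+YpB$.
\end{proof}

Let $\SQ$ be the set of real monic polynomials of degree $2n$ with all zeros in $\BBD$.
For any real monic $q$ of degree $2n$ with zeros in $|z|<\sigma$, each $f\in\SH_\sigma$ can be divided as $f=q\,Q_qf+L_qf$, where $L_qf$ is a real polynomial of degree less than $2n$ and
\begin{equation*}
(Q_qf)(z)=\frac1{2\pi{\rm i}}\oint_{|\zeta|=\sigma}\frac{f(\zeta)\,{\rm d}\zeta}{q(\zeta)(\zeta-z)}.
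\end{equation*}
Thus $\|Q_qf\|_\rho$ and the coefficients of $L_qf$ are bounded by a multiple of $\|f\|_\sigma$, locally uniformly in $q$, and $L_qf$ is real analytic in the coefficients of $q$.
Let $T_q$ be the $2n\times2n$ matrix of the map $g\mapsto L_qv_g$.
It is singular if and only if $q$ divides $v_g$ for some $g\ne0$.

\begin{lem}
\label{lem:div}
Let $(\bar A,\bar B)$ be $n$-irreducible.
There exist $\eps_0,\kappa>0$ such that every system with
\begin{equation}
\label{eq:near}
\eps\triangleq\|A-\bar A\|_\sigma+\|B-\bar B\|_\sigma\le\eps_0
\end{equation}
is $n$-irreducible and has the following property.
For every unit vector $c$ and every $f\in\SH_\sigma$, there exist $g\in\BBR^{1\times2n}$ and $h\in\SH$ such that
\begin{equation}
\label{eq:div}
f=v_g+hv_c,\qquad\|g\|+\|h\|_\rho\le\kappa\|f\|_\sigma.
\end{equation}
\end{lem}
\begin{proof}
By compactness of the unit sphere, it suffices to treat $(c,A,B)$ near $(\bar c,\bar A,\bar B)$ for a fixed unit vector $\bar c$.
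At that point $v_c$ has $j\le2n-1$ zeros in $\BBD$.
Choose $s\in(\rho,\sigma)$ such that it has none in $\rho<|z|\le s$.
By Rouch\'e's theorem, for nearby $(c,A,B)$, the function $v_c$ has exactly $j$ zeros in $|z|<s$ and is uniformly bounded away from zero on $|z|=s$.
This proves $n$-irreducibility.

Let $q$ be $z^{2n-j}$ times the monic polynomial with these $j$ zeros.
It is real and depends continuously on $(c,A,B)$.
At $(\bar c,\bar A,\bar B)$ we have $q\in\SQ$, so $T_q$ is nonsingular by Definition \ref{def:irr}.
Hence $T_q^{-1}$ is bounded nearby.
Let $g$ solve $L_qv_g=L_qf$, and let $h\triangleq(q/v_c)\,Q_q(f-v_g)$.
The function $q/v_c$ is holomorphic on $|z|\le s$ and uniformly bounded there by the maximum principle.
This yields \eqref{eq:div}.
\end{proof}

\section{Online Identification with Lower Model Order}
\label{sec:rls}

Let the weights $w_k$ satisfy
\begin{equation}
\label{eq:weights}
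w_0=1,\qquad w_k\le w_{k+1}\le\rho^2w_k.
\end{equation}
They may depend on the data.
This includes RLS without forgetting and variable-rate forgetting with factors $w_k/w_{k+1}\in[\rho^{-2},1]$.
Define
\begin{equation*}
\|x\|_{w,k}^2\triangleq\sum_{i=0}^{k-1}w_ix_i^2,\qquad\|x\|_w\triangleq\sup_k\|x\|_{w,k}.
\end{equation*}
Given $\theta_0$ and a positive-definite $P_0$, the RLS estimate $\theta_k$ minimizes
\begin{equation*}
J_k(\theta)\triangleq\|y-\theta\phi\|_{w,k}^2+(\theta-\theta_0)P_0^{-1}(\theta-\theta_0)^\rmT.
\end{equation*}
With $e_k\triangleq y_k-\theta_k\phi_k$, completing the square gives the usual relations
\begin{align}
P_{k+1}^{-1}&=P_k^{-1}+w_k\phi_k\phi_k^\rmT,\nonumber\\
\theta_{k+1}&=\theta_k+w_ke_k\phi_k^\rmT P_{k+1},\nonumber\\
J_k(\theta)&=J_k(\theta_k)+(\theta-\theta_k)P_k^{-1}(\theta-\theta_k)^\rmT,\label{eq:square}\\
J_k(\theta_k)&=\sum_{i=0}^{k-1}\frac{w_ie_i^2}{1+w_i\phi_i^\rmT P_i\phi_i}.\label{eq:min}
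\end{align}
Let $\mu_k$ be the smallest eigenvalue of $P_k^{-1}$, which is nondecreasing in $k$.
By \eqref{eq:square}, for every $g$,
\begin{equation}
\label{eq:basic}
\mu_k\|\theta_k-g\|^2\le J_k(g).
\end{equation}

\begin{defn}
The regressor is \textbf{weakly persistently exciting} (WPE) if $\mu_k\to\infty$.
\end{defn}

For $w_k\equiv1$, this is the notion used in \cite{BGB,LB}.
It restricts neither the growth rate of $\mu_k$ nor the condition number of $P_k$.

\begin{lem}
\label{lem:wpe}
The regressor is WPE if and only if $\|c\phi\|_w=\infty$ for all $c\ne0$.
If it is WPE and $\|y-g\phi\|_w<\infty$, then $\theta_k\to g$.
\end{lem}
\begin{proof}
If $\mu\triangleq\sup_k\mu_k<\infty$, then the sets $\{c:\|c\|=1,\ cP_k^{-1}c^\rmT\le\mu\}$ are nonempty, compact, and nested.
A common element satisfies $\|c\phi\|_w<\infty$.
The converse is immediate, and the last statement follows from \eqref{eq:basic}.
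\end{proof}

\subsection{An Error Bound for All Inputs}

In this subsection, $(\bar A,\bar B)$ is $n$-irreducible and $(A,B)$ satisfies \eqref{eq:near}.
The two systems may coincide.
Fix any comparison model $\bar\theta\in\BBR^{1\times2n}$, and define
\begin{equation*}
\eta\triangleq\|A_{\bar\theta}B-B_{\bar\theta}A\|_\sigma,\qquad d_k\triangleq\|\delta\|_{w,k}+\|\phi_0\|.
\end{equation*}
Thus $\eta$ measures the dynamics neglected by $\bar\theta$.
The letter $C$ denotes constants that depend only on $n,\rho,\sigma,\bar A,\bar B$, and $\bar\theta$.
Proposition \ref{prop:key} bounds an equation error by the size of the regressor in any one direction.

\begin{prop}
\label{prop:key}
For every unit vector $c$, there exists $g$ with $\|g-\bar\theta\|\le C\eta$ such that, for every trajectory of \eqref{eq:plant} and all $k\ge0$,
\begin{equation}
\label{eq:key}
\|y-g\phi\|_{w,k}\le C\eta\|c\phi\|_{w,k}+Cd_k.
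\end{equation}
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:div} to $f=W_{\bar\theta}/z$, for which $\|f\|_\sigma\le\eta$, to obtain $f=v_{g'}+hv_c$.
With $g\triangleq\bar\theta+g'$, this reads $W_g=zhv_c$.
If $\phi_0=0$, the terms containing $\xi$ in \eqref{eq:cphi} and \eqref{eq:res} therefore cancel, and
\begin{equation*}
y-g\phi-h\,(c\phi)=[(A_g+zh\alpha)X+(B_g+zh\beta)Y]\delta.
\end{equation*}
If $\bar X\bar A+\bar Y\bar B=1$, we may take $(X,Y)=(\bar X,\bar Y)/(\bar XA+\bar YB)$.
After decreasing $\eps_0$ once and for all, this gives $\|X\|_\rho+\|Y\|_\rho\le C$.
Since $\eta\le C$ and $\|h\|_\rho\le\kappa\eta$, Lemma \ref{lem:vn} yields \eqref{eq:key}.
A nonzero $\phi_0$ changes $\|y-g\phi\|_{w,k}$ and $\|c\phi\|_{w,k}$ by at most $C\|\phi_0\|$.
\end{proof}

Theorem \ref{th:bound} follows by choosing the least excited direction.

\begin{theo}
\label{th:bound}
Let $(\bar A,\bar B)$ be $n$-irreducible and let $(A,B)$ satisfy \eqref{eq:near}.
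For all inputs, disturbances, and weights \eqref{eq:weights}, all $\phi_0,\theta_0,P_0$, and all $k\ge0$,
\begin{multline}
\label{eq:bound}
\|\theta_k-\bar\theta\|\le C\eta\\
+\frac C{\sqrt{\mu_k}}\Big[d_k+\|P_0^{-1}\|^{1/2}\big(\|\theta_0-\bar\theta\|+\eta\big)\Big].
\end{multline}
\end{theo}
\begin{proof}
Fix $k$, and let $c$ be a unit eigenvector of $P_k^{-1}$ for $\mu_k$, so that $\|c\phi\|_{w,k}\le\sqrt{\mu_k}$.
Let $g$ be given by Proposition \ref{prop:key}.
By \eqref{eq:basic} and \eqref{eq:key},
\begin{equation*}
\sqrt{\mu_k}\|\theta_k-g\|\le C\eta\sqrt{\mu_k}+Cd_k+\|P_0^{-1}\|^{1/2}\|g-\theta_0\|.
\end{equation*}
Together with $\|g-\bar\theta\|\le C\eta$, this gives \eqref{eq:bound}.
\end{proof}

Since the input is arbitrary, \eqref{eq:bound} holds under every feedback law.
Theorem \ref{th:dich} shows that, if excitation fails, then the trajectory is also that of a nearby model of order $n$ with a finite-energy disturbance.

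\begin{theo}
\label{th:dich}
Under the assumptions of Theorem \ref{th:bound}, let $\|\delta\|_w<\infty$.
Along every trajectory, $(\theta_k)$ is bounded and one of the following holds.
\begin{itemize}
\item[(a)] The regressor is WPE and $\limsup_k\|\theta_k-\bar\theta\|\le C\eta$.
\item[(b)] The regressor is not WPE, and $\|y-g\phi\|_w<\infty$ for some $g$ with $\|g-\bar\theta\|\le C\eta$.
Moreover, $\theta_k$ converges and $e_k=o(1+\|\phi_k\|)$.
\end{itemize}
\end{theo}
\begin{proof}
Boundedness and (a) follow from \eqref{eq:bound}.
If the regressor is not WPE, then Lemma \ref{lem:wpe} gives a unit vector $c$ with $\|c\phi\|_w<\infty$, and Proposition \ref{prop:key} gives $g$.
With $\nu\triangleq y-g\phi$, the normal equations read
\begin{equation*}
\theta_k-g=\Big[(\theta_0-g)P_0^{-1}+\sum_{i=0}^{k-1}w_i\nu_i\phi_i^\rmT\Big]P_k.
\end{equation*}
The matrices $P_k$ decrease and hence converge.
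By the Cauchy--Schwarz inequality, the terms with $i\ge j$ contribute at most $(\|P_0\|\sum_{i\ge j}w_i\nu_i^2)^{1/2}$, uniformly in $k$.
Thus $\theta_k$ converges.
Finally, $J_k(\theta_k)\le J_k(g)$ is bounded, so the summands in \eqref{eq:min} tend to zero.
Since $w_i\ge1$, they dominate $e_i^2/(1+\|P_0\|\|\phi_i\|^2)$.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

Theorem \ref{th:iff} is the main result.
The systems it excludes, those of order less than $n$, fall under the case studied in \cite{LB}.

\begin{theo}
\label{th:iff}
Let $(A,B)$ be a system of order at least $n$, possibly infinite, and let $w_k=\rho^{2k}$.
Fix $\phi_0$, $\theta_0$, $P_0$, and $\delta$ with $\|\delta\|_w<\infty$.
The following are equivalent.
\begin{itemize}
\item[(i)] $(A,B)$ is $n$-irreducible.
\item[(ii)] $\|\theta_k\|$ is bounded uniformly over all $k$ and all inputs.
\item[(iii)] $(\theta_k)$ is bounded for each input whose regressor is WPE.
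\end{itemize}
\end{theo}
\begin{proof}
Since $\mu_k\ge\mu_0>0$, Theorem \ref{th:bound} shows that (i) implies (ii), which implies (iii).
Now assume (iii).

\textit{Step 1: RLS can be steered to interpolating models.}
Let $\SQ'$ consist of those $q\in\SQ$ with $T_q$ nonsingular whose zeros $z_1,\dots,z_{2n}$ are distinct and satisfy $0<|z_i|<\rho$.
For $q\in\SQ'$, there is a unique $g(q)$ such that $q$ divides $B/z-v_{g(q)}$, that is, $zq$ divides $W_{g(q)}$.

Consider a trajectory \eqref{eq:xi} with $\xi_k=\sum_iz_i^{-k}$ for all large $k$.
For every $h\in\SH$,
\begin{equation*}
h\xi-\sum_i\frac{h(z_i)}{1-z/z_i}\in\SH,
\end{equation*}
and elements of $\SH$ have finite norm $\|\cdot\|_w$.
Thus \eqref{eq:res} gives $\|y-g(q)\phi\|_w<\infty$.
For $c\ne0$, the numbers $z_iv_c(z_i)$ are not all zero.
Since the $\rho/z_i$ are distinct and have modulus greater than one, \eqref{eq:cphi} gives $\|c\phi\|_w=\infty$.
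By Lemma \ref{lem:wpe}, $\mu_k\to\infty$ and $\theta_k\to g(q)$, whatever the initial segment of $\xi$.

Suppose that $\|g(q_j)\|\to\infty$ for some $q_j\in\SQ'$.
For $j=1,2,\dots$, use the sequence $\xi$ associated with $q_j$ until $\mu_k>j$ and $\|\theta_k-g(q_j)\|<1$, and then pass to $q_{j+1}$.
Since \eqref{eq:xi} is causal, this defines an input, and it contradicts (iii).
Hence $\Gamma\triangleq\sup_{q\in\SQ'}\|g(q)\|<\infty$.

\textit{Step 2: Passage to the closure.}
The polynomials in $\SQ$ with zeros in $|z|<\rho$ form a connected open set of coefficients that is dense in $\SQ$.
On this set $\det T_q$ is real analytic.
It is not identically zero, because $c\mapsto v_c$ is injective, so that evaluation of $v_c$ at $2n$ suitable points of $(-\rho,\rho)$ is injective.
Thus $\SQ'$ is dense in $\SQ$.
Taking limits gives the following property.

\smallskip
\noindent(P) \textit{Every real monic $\chi$ of degree $2n+1$ with zeros in $\BBD$ and $\chi(0)=0$ divides $W_\theta$ for some $\theta$ with $\|\theta\|\le\Gamma$.}
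\smallskip

\textit{Step 3: (P) implies (i).}
Suppose that $c=(\alpha,\beta)\ne0$ and that $v\triangleq v_c$ has at least $2n$ zeros in $\BBD$.
Write $(\alpha,\beta)=D(\alpha_1,\beta_1)$ with $\alpha_1,\beta_1$ coprime, and let $v_1\triangleq\beta_1A-\alpha_1B\not\equiv0$.
Let $n_1$ be the larger degree of $\alpha_1$ and $\beta_1$.
Replacing $D$ by $z^{n-1-n_1}$ does not reduce the number of zeros in $\BBD$, so we assume $D=z^{n-1-n_1}$.
If $q\in\SQ$ divides both $v$ and $W_\theta$, then $p=0$ in Lemma \ref{lem:cross}.
Hence, for a polynomial $E$,
\begin{equation}
\label{eq:E}
(A_\theta,B_\theta)=E(\alpha_1,\beta_1),\quad W_\theta=-Ev_1,\quad E(0)\ne0.
\end{equation}
We obtain a contradiction in each of three cases.

\textit{Case 1: $v_1(0)\ne0$.}
Let $q\in\SQ$ divide $v$, and apply (P) to $\chi=zq$.
Then \eqref{eq:E} contradicts $W_\theta(0)=0$.

\textit{Case 2: some $q\in\SQ$ with $q(0)=0$ divides $v$.}
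Apply (P) to $\chi=(z-s)q$, where $s$ is real and small and $v_1(s)\ne0$.
Then \eqref{eq:E} gives $E(s)=0$, so $A_\theta(s)=0$.
This is impossible for small $s$, since $A_\theta(0)=1$ and $\|\theta\|\le\Gamma$.

\textit{Case 3: neither of the above.}
Then $v_1(0)=0$.
The origin is a simple zero of $v$ and its only real zero in $\BBD$, since otherwise Case 2 would apply.
Hence $D=1$, $n_1=n-1$, and $v$ has at least $n$ conjugate pairs of zeros in $\BBD$.
Choose a real monic $\chi_0$ of degree $2n-1$ with zeros in $\BBD$ and $\chi_0(0)=0$, and a nonreal $z_*\in\BBD$, such that $(z-z_*)(z-\bar z_*)\chi_0$ divides $v$.
Since $\beta(0)=v(0)=0$, coprimeness allows the normalization $\alpha(0)=1$.

Consider the map $(a,b)\mapsto a\beta-b\alpha$ on pairs of real polynomials of degree at most $n$.
Its kernel is spanned by $(\alpha,\beta)$ and $z(\alpha,\beta)$, so it is onto the polynomials of degree at most $2n-1$.
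Choose a pair $(\alpha_2,\beta_2)$ that is mapped to $\chi_0$ and has $\alpha_2(0)=0$, and let $v_2\triangleq\beta_2A-\alpha_2B$.
Then
\begin{equation*}
\alpha_2v-\alpha v_2=\chi_0A,\qquad\beta_2v-\beta v_2=\chi_0B.
\end{equation*}
Since $\chi_0/v$ has a pole at $z_*$ and $A,B$ do not both vanish there, $F\triangleq v_2/(zv)$ has a pole at $z_*$, say of order $j\ge1$.

For $s\in\BBD\setminus\{z_*\}$ near $z_*$, apply (P) to $\chi=(z-s)(z-\bar s)\chi_0$.
By Lemma \ref{lem:cross}, $p=t\chi_0$ with $t$ real.
Therefore, for some real $b$,
\begin{equation*}
(A_\theta,B_\theta)=(1+bz)(\alpha,\beta)+t(\alpha_2,\beta_2).
\end{equation*}
The pairs $(\alpha,\beta)$, $z(\alpha,\beta)$, and $(\alpha_2,\beta_2)$ are linearly independent, so $b$ is bounded independently of $s$.
The equation $W_\theta(s)=0$ becomes
\begin{equation*}
tF(s)=-(b+1/s).
\end{equation*}
The right side is bounded, and its imaginary part is bounded away from zero.
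Thus $t\ne0$, and $|\sin\arg F(s)|$ is bounded away from zero, uniformly in $s$.

Now let $s=z_*+\tau e^{{\rm i}\psi}$ with $\tau\downarrow0$.
Even if $|z_*|=\rho$, these points lie in $\BBD$ for all $\psi$ in an open interval of length $\pi$.
Along each such ray, $\arg F(s)\to\psi_0-j\psi$ modulo $2\pi$, where $\psi_0$ is a constant.
These limits come arbitrarily close to a multiple of $\pi$, which is a contradiction.
\end{proof}

\subsection{Drift from a Surplus Order or a Second Input}

Corollary \ref{cor:surplus} shows that the convergence of a higher-order model established in \cite{LB} is not robust to neglected dynamics when the input is unrestricted.

\begin{cor}
\label{cor:surplus}
Let $\bar A,\bar B$ be coprime polynomials of degree less than $n$ with $\bar A(0)=1$ and $\bar B(0)=0$.
Let $w_k=\rho^{2k}$ and $\|\delta\|_w<\infty$.
For every sufficiently small $t\ne0$ and every initialization, the system $(\bar A,\bar B+tz^{2n})$ has an input for which the regressor is WPE and $(\theta_k)$ is unbounded.
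\end{cor}
\begin{proof}
For small $t$ there is no common zero in $\BBD$.
The order exceeds $n$, since the transfer function has a pole of order greater than $n$ at infinity.
For $c=(\bar A,\bar B)$, we have $v_c=-tz^{2n}\bar A$, so Theorem \ref{th:iff} applies.
\end{proof}

The inputs constructed in the proof of Theorem \ref{th:iff} may be unbounded.
The next two examples, in which $\rho=1$ and $\delta=0$, use bounded inputs.

\begin{example}
\label{ex:echo}
Let $y_k=u_{k-1}+tu_{k-4}$ with $0<|t|<1/4$.
Since $B=z+tz^4$ has $\operatorname{Re}B'>0$ on $\BBD$, it takes each value at most once there.
The system is thus $1$-irreducible, and first-order RLS is bounded for every input.

Now let $n=2$ and, for $a>1$, let $q_a\triangleq az^4+z^3+z+a$.
At $z=e^{{\rm i}\omega}$, we have $z^{-2}q_a=2a\cos2\omega+2\cos\omega$, which vanishes at two frequencies in $(0,\pi)$.
Let $u$ eventually be the sum of two unit sinusoids with these frequencies.
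The model $g$ with
\begin{equation*}
A_g=1+az,\qquad B_g=z(1+az)-tz(z+a)
\end{equation*}
has $W_g=tzq_a$, so its equation error is eventually zero.
Since $A_g,B_g$ are coprime and $\deg B_g=2$, Lemma \ref{lem:cross} shows that $q_a$ divides $v_c$ only if $c=0$.
By Lemma \ref{lem:wpe}, $\theta_k\to g$.
Using $a=2,3,\dots$ on sufficiently long intervals makes second-order RLS unbounded, while $|u_k|\le2$.
\end{example}

\begin{example}
\label{ex:two}
Let $y_k=u_{k-1}+tu_{k-2}$ with $t\ne0$, and let $u'$ be a second input whose true coefficient is zero.
The first-order regressor is $[-y_{k-1}\ u_{k-1}\ u'_{k-1}]^\rmT$.
Let $u$ repeat the pattern $1,0,0$, and let $u'_k=u_{k-1}/a$ for large $k$.
The regressor then spans $\BBR^3$ in each period, and the model $[0\ \ 1\ \ at]$ is exact.
By the argument of Lemma \ref{lem:wpe}, RLS converges to it.
Using $a=1,2,\dots$ on sufficiently long intervals gives unbounded estimates, however small $t$ is.
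Thus Theorem \ref{th:bound} does not extend to small perturbations of irreducible two-input systems.
\end{example}

\section{Adaptive Control with Lower Model Order}
\label{sec:control}

In this section, the nominal system is $(\bar A,\bar B)=(A_{\bar\theta},B_{\bar\theta})$, where the two polynomials are coprime and their larger degree is $n$.
The true system may have any order, and $\eps$ is its distance \eqref{eq:near} from the nominal system.
We assume that $\|\delta\|_w<\infty$, so that $\delta_k\to0$.
For $\eps\le\eps_0$, Theorem \ref{th:dich} applies with $\eta\le C\eps$.

Define $m_k\triangleq\sum_{j=0}^k\sigma^{j-k}\|\phi_j\|$, and note that $\|\phi_k\|\le m_k\le\sigma m_{k+1}$.
The functions $A-\bar A$ and $B-\bar B$ vanish at the origin, and Cauchy's estimate for their coefficients gives, for $k\ge n$,
\begin{equation}
\label{eq:unmod}
|y_k-\bar\theta\phi_k|\le\eps m_k+|\delta_k|.
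\end{equation}

\subsection{The Self-Tuning Regulator}

Given a reference $r$, the self-tuning regulator \cite{AW,GRC} computes $\theta_{k+1}$ from $y_k$ and then chooses $u_k$ so that
\begin{equation}
\label{eq:str}
\theta_{k+1}\phi_{k+1}=r_{k+1}.
\end{equation}
This law is undefined if the estimated coefficient of $u_k$ is exactly zero.
In that event only, we set $u_k=(k+1)(1+|y_k|+\|\phi_k\|)$.
Theorem \ref{th:str} gives a robustness margin that is independent of the initial conditions and the reference.

\begin{theo}
\label{th:str}
Under the assumptions of this section, suppose that $\bar B/z$ has no zeros in $|z|\le1$.
There exist $\eps_*,C>0$, depending only on $n,\bar\theta,\rho,\sigma$, such that the following holds for $\eps\le\eps_*$.
For all $\phi_0,\theta_0,P_0$, all weights \eqref{eq:weights}, and every bounded reference, the sequences $u$, $y$, and $(\theta_k)$ are bounded, and
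\begin{equation}
\label{eq:track}
\limsup_{k\to\infty}|y_k-r_k|\le C\eps\limsup_{k\to\infty}|r_k|.
\end{equation}
\end{theo}
\begin{proof}
The nominal input gain $\bar B'(0)$ is nonzero.
For small $\eps$, so is the gain of every model within $C\eps$ of $\bar\theta$.
We first show that the exceptional rule is used only finitely often.
This is clear in case (a) of Theorem \ref{th:dich}.
In case (b),
\begin{equation}
\label{eq:gap}
(g-\theta_k)\phi_k=e_k-(y_k-g\phi_k)=o(1+\|\phi_k\|).
\end{equation}
Along an infinite sequence of exceptional inputs $u_{k-1}$, we would have $u_{k-1}\to\infty$, and $\phi_k/u_{k-1}$ would tend to the coordinate vector of $u_{k-1}$.
Since the gain of $\theta_k$ is zero at those steps, \eqref{eq:gap} would force the gain of $g$ to be zero.

Hence $\theta_k\phi_k=r_k$ for large $k$.
In case (a) directly, and in case (b) by \eqref{eq:gap}, it follows that
\begin{equation*}
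|\bar\theta\phi_k-r_k|\le(C\eps+o(1))\|\phi_k\|+o(1).
\end{equation*}
Combining this with \eqref{eq:unmod} gives
\begin{equation}
\label{eq:yr}
|y_k-r_k|\le(C\eps+o(1))m_k+o(1).
\end{equation}
Solving for $u_{k-1}$ in terms of $\bar\theta\phi_k$ and the other entries of $\phi_k$ gives the identity
\begin{equation*}
\phi_k=M\phi_{k-1}+b_1y_{k-1}+b_2\bar\theta\phi_k,
\end{equation*}
where $M,b_1,b_2$ depend only on $\bar\theta$.
The matrix $M$ is block triangular, and its nonzero eigenvalues are the reciprocals of the zeros of $\bar B/z$.
Thus $M$ is Schur stable, and
\begin{multline*}
\|\phi_k-M\phi_{k-1}\|\le C(|r_k|+|r_{k-1}|)+o(1)\\
+(C\eps+o(1))m_k.
\end{multline*}
For small $\eps_*$, Lemma \ref{lem:gain} yields $\limsup m_k\le C\limsup|r_k|$, and \eqref{eq:track} follows from \eqref{eq:yr}.
\end{proof}

The bound \eqref{eq:track} is pointwise in time, so it excludes recurrent large bursts.
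It applies in particular to a constant reference with exponential forgetting.

\subsection{General Certainty-Equivalence Control}

To allow nonminimum-phase systems, consider
\begin{equation}
\label{eq:ce}
u_k=K(\theta_{k+1})\begin{bmatrix}y_k\\\phi_k\end{bmatrix}+r_k,
\end{equation}
where $K\colon\BBR^{1\times2n}\to\BBR^{1\times(2n+1)}$ is any Borel map.
Let $M(\theta)$ be the matrix that maps $\phi_k$ to $\phi_{k+1}$ when $y_k=\theta\phi_k$, $r_k=0$, and the gain is $K(\theta)$.
Let $\Theta$ be the set of $\theta$ at which $K$ is continuous and $M(\theta)$ is Schur stable.
Examples include pole placement and linear-quadratic design, with $K$ defined arbitrarily where the design is singular.

Theorem \ref{th:ce} shows that the only possible obstruction is the one familiar from exact modeling \cite{GS}, namely convergence to a model at which the design fails.
A vanishing probing signal, as in the diminishing excitation method of \cite{CG}, removes it.

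\begin{theo}
\label{th:ce}
Under the assumptions of this section, suppose that $\bar\theta\in\Theta$.
There exists $\eps_*>0$, depending only on $n,\bar\theta,\rho,\sigma,K$, such that the following hold for $\eps\le\eps_*$, all $\phi_0,\theta_0,P_0$, all weights \eqref{eq:weights}, and every bounded $r$.
\begin{itemize}
\item[(i)] If the regressor is WPE or $\lim\theta_k\in\Theta$, then $u$ and $y$ are bounded, and they tend to zero if $r$ does.
\item[(ii)] Let $r_k=\bar r_k+\gamma_k\zeta_k$, where the $\zeta_k$ are independent and uniform on $\{-1,1\}$ and $\sum\gamma_k^2=\infty$.
Let $\bar r,\gamma,\delta$, and the initial data be deterministic, and let $w_k$ be a Borel function of $y_0,\dots,y_k,u_0,\dots,u_{k-1}$.
Then the regressor is almost surely WPE.
\end{itemize}
\end{theo}
\begin{proof}
For every $\theta$,
\begin{multline*}
\|\phi_{k+1}-M(\theta)\phi_k\|\le(1+\|K(\theta)\|)|y_k-\theta\phi_k|+|r_k|\\
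+\|K(\theta_{k+1})-K(\theta)\|(|y_k|+\|\phi_k\|).
\end{multline*}
In case (a) of Theorem \ref{th:dich}, take $\theta=\bar\theta$.
By \eqref{eq:unmod} and continuity of $K$ at $\bar\theta$, the right side is eventually at most $|r_k|+o(1)+\eps'm_{k+1}$, where $\eps'$ can be made arbitrarily small by the choice of $\eps_*$.
In case (b), take $\theta=\lim\theta_k\in\Theta$.
Then $y_k-\theta\phi_k=o(1+\|\phi_k\|)$, and the same bound holds for every $\eps'>0$.
In both cases, Lemma \ref{lem:gain} proves (i).

For (ii), we first transfer lack of excitation to the input, in the spirit of \cite{LW}.
On a sample path where the regressor is not WPE, Lemma \ref{lem:wpe} and \eqref{eq:cphi} give $v_c\xi\in\ell^2$ for some $c\ne0$.
Write $v_c=z^jqh$, where $q$ is a real polynomial of degree less than $2n$ with $q(0)=1$, and $h,1/h\in\SH$.
Then $q\xi\in\ell^2$, and \eqref{eq:xi} gives $qu\in\ell^2$.

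Since $q$ depends on the whole path, we replace it by a causal predictor.
Let $\hat u_k$ be the prediction of $u_k$ by an auxiliary RLS with regressor $\psi_k\triangleq[u_{k-1}\ \cdots\ u_{k-2n}]^\rmT$, $\psi_0=0$, unit weights, zero initial estimate, and $S_k^{-1}=I+\sum_{i<k}\psi_i\psi_i^\rmT$.
On the path in question, \eqref{eq:min} and $qu\in\ell^2$ give
\begin{equation*}
\sum_{k=0}^\infty\frac{(u_k-\hat u_k)^2}{1+\psi_k^\rmT S_k\psi_k}<\infty.
\end{equation*}
Moreover, $\psi_k$ is a fixed linear combination of $\psi_{k-1},\dots,\psi_{k-2n}$ plus a bounded vector.
Since $S_k\le I$ and $\psi_i^\rmT S_k\psi_i\le1$ for $i<k$, the denominators are bounded.
Hence $u-\hat u\in\ell^2$.

On the other hand, $u_k-\hat u_k=a_k+\gamma_k\zeta_k$, where $a_k$ is a function of $\zeta_0,\dots,\zeta_{k-1}$.
Let $s_k=1$ if $a_k\gamma_k\ge0$, and $s_k=-1$ otherwise.
The variables $s_k\zeta_k$ are independent and uniform on $\{-1,1\}$, and $(u_k-\hat u_k)^2\ge\gamma_k^2$ whenever $s_k\zeta_k=1$.
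Since $\sum\gamma_k^2=\infty$, the event $u-\hat u\in\ell^2$ has probability zero.
\end{proof}

For example, with $r_k=\zeta_k/\sqrt{k+1}$, the input and output tend to zero almost surely, from every initialization and for every system with $\eps\le\eps_*$.

\section{Conclusions}

For SISO linear time-invariant systems of order at least $n$, with constant forgetting and disturbances of finite weighted energy, $n$-irreducibility is exactly the condition under which RLS of order $n$ cannot drift.
Near an irreducible system of order $n$, the data either locate the nominal coefficients to within a multiple of the perturbation or conceal the perturbation up to a finite-energy error.
This alternative is what makes the adaptive controllers of Section \ref{sec:control} robust without any change to the estimator.

The results also bear on order selection.
A model of the dominant order is immune to drift caused by small neglected dynamics, whereas Corollary \ref{cor:surplus} and Example \ref{ex:echo} show that one additional order can destroy this immunity.
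Raising the order is therefore not always the safer choice.

Several questions remain open.
Our constants come from a compactness argument and are not explicit.
Persistent disturbances are covered by \eqref{eq:bound}, but that bound excludes drift only if $\mu_k$ keeps pace with their energy.
Finally, Example \ref{ex:two} shows that a multi-input theory would have to restrict either the inputs or the form of the neglected dynamics.

\begin{thebibliography}{99}
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, ``On self tuning regulators,'' \emph{Automatica}, vol. 9, 1973.
\bibitem{GS} G. C. Goodwin and K. S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.
\bibitem{BGB} A. L. Bruce, A. Goel, and D. S. Bernstein, ``Necessary and sufficient regressor conditions for the global asymptotic stability of recursive least squares,'' \emph{Syst. Control Lett.}, vol. 157, 2021.
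\bibitem{LB} B. Lai and D. S. Bernstein, ``Convergence of recursive least squares based input/output system identification with model order mismatch,'' arXiv:2404.10850, 2024.
\bibitem{Lee} J. Lee, N. H. Jo, H. Shim, F. D\"orfler, and J. Kim, ``Ensuring stability of non-minimal modes in input-output data-driven representation,'' arXiv:2512.01238, 2025.
\bibitem{WL} B. Wahlberg and L. Ljung, ``Design variables for bias distribution in transfer function estimation,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{SSG} M. E. Salgado, C. E. de Souza, and G. C. Goodwin, ``Qualitative aspects of the distribution of errors in least squares estimation,'' \emph{Automatica}, vol. 26, 1990.
\bibitem{Egardt} B. Egardt, \emph{Stability of Adaptive Controllers}. Springer, 1979.
\bibitem{Rohrs} C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, ``Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
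\bibitem{Anderson} B. D. O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol. 21, 1985.
\bibitem{IS} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice-Hall, 1996.
\bibitem{KA} G. Kreisselmeier and B. D. O. Anderson, ``Robust model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{Praly} L. Praly, ``Robustness of indirect adaptive control based on pole placement design,'' in \emph{IFAC Workshop on Adaptive Systems in Control and Signal Processing}, 1983.
\bibitem{PLK} L. Praly, S.-F. Lin, and P. R. Kumar, ``A robust adaptive minimum variance controller,'' \emph{SIAM J. Control Optim.}, vol. 27, 1989.
\bibitem{Ydstie} B. E. Ydstie, ``Stability of discrete model reference adaptive control---revisited,'' \emph{Syst. Control Lett.}, vol. 13, 1989.
\bibitem{Miller} D. E. Miller, ``Classical pole placement adaptive control revisited: Exponential stabilization,'' arXiv:1705.01494, 2017.
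\bibitem{Li} H. Li, ``Adaptive control for general nonlinear stochastic systems,'' arXiv:2610.35182, 2026.
\bibitem{GC} L. Guo and H.-F. Chen, ``The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{Liu} Z. Liu, ``Control and identification in least-squares self-tuning regulation with unknown input gain,'' arXiv:2609.11831, 2026.
\bibitem{BT} A. Ben-Tal and M. Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol. 139, 1990.
\bibitem{GL} A. A. Gonchar and G. L\'opez Lagomasino, ``On Markov's theorem for multipoint Pad\'e approximants,'' \emph{Math. USSR Sbornik}, vol. 34, 1978.
\bibitem{GRC} G. C. Goodwin, P. J. Ramadge, and P. E. Caines, ``Discrete-time multivariable adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 25, 1980.
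\bibitem{CG} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}. Birkh\"auser, 1991.
\bibitem{LW} T. L. Lai and C.-Z. Wei, ``On the concept of excitation in least squares identification and adaptive control,'' \emph{Stochastics}, vol. 16, 1986.
\bibitem{vN} J. von Neumann, ``Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes,'' \emph{Math. Nachr.}, vol. 4, 1951.
\end{thebibliography}

\appendix

\begin{alem}
\label{lem:vn}
Under \eqref{eq:weights}, for every $h\in\SH$, every sequence $x$, and all $k\ge0$, $\|hx\|_{w,k}\le\|h\|_\rho\|x\|_{w,k}$.
\end{alem}
\begin{proof}
Von Neumann's inequality \cite{vN} states that $\|p(T)\|\le\max_{|z|\le1}|p(z)|$ for every polynomial $p$ and every contraction $T$ on a Hilbert space.
On $\mathbb C^k$ with weights $w_0,\dots,w_{k-1}$, the truncated delay $S$ has norm at most $\rho$.
Apply the inequality with $T=S/\rho$ to the Taylor polynomials of $h(\rho z)$, which converge uniformly on $|z|\le1$.
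\end{proof}

\begin{alem}
\label{lem:gain}
Let $M$ be Schur stable.
There exists $\Lambda>0$, depending only on $M$ and $\sigma$, with the following property.
If $(s_k)$ is bounded and nonnegative and $\|\phi_k-M\phi_{k-1}\|\le s_k+m_k/(2\Lambda)$ for all large $k$, then $\limsup m_k\le2\Lambda\limsup s_k$.
\end{alem}
\begin{proof}
Let $(l_j)$ be the convolution of $(\|M^j\|)$ and $(\sigma^{-j})$, and let $\Lambda\triangleq\sum_jl_j<\infty$.
After enlarging finitely many $s_k$, the hypothesis holds for all $k\ge0$ with $\phi_{-1}=0$.
Then
\begin{equation*}
m_k\le\sum_{j=0}^kl_{k-j}\Big(s_j+\frac{m_j}{2\Lambda}\Big).
\end{equation*}
Taking the maximum over $k\le N$ gives $\max_{k\le N}m_k\le2\Lambda\sup_ks_k$.
Taking the limit superior in the displayed inequality then gives the result.
\end{proof}

\end{document}
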